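# On the number of paraboloids needed to approximate the maximal inscribed ellipsoid for a polytope

Claude

*Autonomous unpublished manuscript*

We show that $n$ maximal inscribed paraboloids, computed successively from any interior point of an $n$-dimensional polytope, give an inscribed ellipsoid with at least $1/256$ of the maximum volume. No deterministic method that sees the polytope only through $n-1$ paraboloid problems can guarantee any positive fraction. For $n\ge2$ and exactly solved subproblems, we also determine the worst-case iteration count of the Khachiyan–Todd algorithm up to an absolute additive constant.

*Key words:* Maximal inscribed ellipsoid, maximal inscribed paraboloid, oracle complexity, rate of convergence.

## 1. Introduction

Consider a bounded set with nonempty interior

$$Q=\{x\in\mathbb R^n\mid \ell_i(x)\ge0,\ i=1,\dots,m\},$$

where the $\ell_i$ are nonconstant affine functions, and let $E^*$ be the ellipsoid of largest volume in $Q$. An ellipsoid $E\subseteq Q$ is *$\gamma$-maximal* if $\operatorname{vol}E\ge\gamma\operatorname{vol}E^*$. We write $\varepsilon=\ln(1/\gamma)$, and $\log$ for the binary logarithm.

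Khachiyan and Todd [4] reduced the search for a $\gamma$-maximal ellipsoid, their Problem I, to a sequence of problems with linear constraints.

**Problem P($b$).** Given $b\in\operatorname{int}Q$, find a positive definite matrix $A$ and a point $a$ solving

$$-\ln\det A\to\min,\qquad \nabla\ell_i^{T}A\nabla\ell_i\le \ell_i(a)\ell_i(b),\quad i=1,\dots,m. \tag{1.1}$$

Geometrically, P($b$) asks for the maximal paraboloid in the cone over $Q$ whose vertex lies below $b$. Their algorithm ElliP solves P($b$), replaces $b$ by $\frac12(a+b)$, and repeats. If $Q$ lies between balls of radii $1$ and $R$ about the starting point, they showed that

$$\left\lceil\log\frac{2n\ln R}{\varepsilon}\right\rceil+1 \tag{1.2}$$

subproblems suffice. We ask whether $R$ has to appear here at all.

**Question.** Can the number of paraboloids be bounded independently of the polytope and of the starting point? If so, what is the least such bound?

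The proof of (1.2) suggests a negative answer. It shows that each iteration halves an error which is unbounded near the boundary of $Q$. Nevertheless, such a bound exists, and for a small fixed $\gamma$ the least one is exactly $n$.

We prove that $n$ exactly solved subproblems always give a $\frac1{256}$-maximal ellipsoid. For $0<\varepsilon\le1$, with the subproblems solved only to the accuracy prescribed in [4], ElliP needs at most

$$n+\lceil\log(12/\varepsilon)\rceil \tag{1.3}$$

iterations. Conversely, $n-1$ subproblems are not enough for any $\gamma>0$. This holds for every deterministic method that learns about $Q$ only by submitting points $b$ to P.

For $n\ge2$, $0<\varepsilon\le1$ and exact subproblems, we show that the worst-case number of iterations of ElliP, over all polytopes and starting points, equals

$$n+\frac{\ln(1/\varepsilon)}{2\ln\bigl(2n/(n-1)\bigr)}+O(1). \tag{1.4}$$

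Here and below, all constants in $O(\cdot)$ are absolute. The same analysis shows that ten subproblems per cut suffice for the method of inscribed ellipsoids [8] in every dimension. The bound in [4] is $9+\log(1+\ln\sqrt n)$.

Later work on Problem I has taken other directions. Nemirovski [5] and Anstreicher [1] obtained the arithmetical bound $O(m^{3.5}\ln(mR/\varepsilon))$. Our results count subproblems and do not improve that bound. Sun [7] analyzed the polarity iteration, a different reduction proposed in [4], and proved linear convergence with a factor depending on the instance. We know of no earlier bound for ElliP that is uniform in the starting point, and of no lower bound. The closest analogue of our first result may be the procedure of Betke and Henk [2], which approximates a convex body one dimension at a time by linear optimization, with a volume factor $n!$.

Section 2 recalls what we need from [4]. Section 3 shows that each iteration brings one more axis of the ellipsoid under control, and derives (1.3). Section 4 gives the rate of convergence. Section 5 constructs polytopes on which both terms of (1.4) are needed together. Section 6 treats arbitrary deterministic methods, and Section 7 lists some questions.

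## 2. Paraboloids and their shadows

For a positive semidefinite matrix $X$ and an affine function $\ell$, put

$$E(z,X)=\{z+X^{1/2}u\mid \|u\|\le1\},\qquad X[\ell]=\nabla\ell^TX\nabla\ell .$$

The volume of $E(z,X)$ is $\mu_n(\det X)^{1/2}$, where $\mu_n$ is the volume of the unit ball, and

$$\min\{\ell(x)\mid x\in E(z,X)\}=\ell(z)-X[\ell]^{1/2}. \tag{2.1}$$

Given $b$ and a pair $(A,a)$ with $A$ positive definite, let

$$z=\tfrac12(a+b),\qquad \xi=\tfrac12(b-a),\qquad S=A+\xi\xi^T .$$

The ellipsoid $E(z,S)$ is the *shadow* of $(A,a)$, see [4, Section 5]. It contains $b$ in its interior. Every affine $\ell$ satisfies

$$\ell(z)^2-S[\ell]=\ell(a)\ell(b)-A[\ell]. \tag{2.2}$$

Hence $(A,a)$ is feasible for P($b$) if and only if its shadow lies in $Q$.

The optimal pair is unique. Indeed, strict convexity determines $A$. The optimality condition $A^{-1}=\sum w_i\nabla\ell_i\nabla\ell_i^T$ then shows that the constraints with positive multipliers determine $a$. We shall use the following consequence twice.

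**(M)** If a polytope $Q'\subseteq Q$ contains the shadow of the solution of P($b$) for $Q$, then P($b$) has the same solution for $Q'$.

A *$\delta$-solution* is a feasible pair whose objective value is within $\delta\ge0$ of the minimum. Algorithm ElliP reads as follows.

*Step 0.* Take $b_0\in\operatorname{int}Q$ and $k=0$.

*Step 1.* Obtain a $\delta$-solution $(A_k,a_k)$ of P($b_k$).

*Step 2.* Put $b_{k+1}=\frac12(a_k+b_k)$ and $E_k=E(b_{k+1},A_k)$. Increase $k$ and return to Step 1.

The choice in [4] is $\delta=\varepsilon/3$. We call the algorithm *exact* when $\delta=0$. After $k$ iterations its output is $E_{k-1}$. The shadow of $(A_k,a_k)$ is denoted by $E(b_{k+1},S_k)$, and it contains $E_k$. All these constructions commute with invertible affine maps.

Let $E^*(b)$ be the largest ellipsoid in $Q$ centered at $b$, and set

$$D(b)=\ln\frac{\operatorname{vol}E^*}{\operatorname{vol}E^*(b)}.$$

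By (2.1), the condition $E(z,X)\subseteq Q$ is convex in $(z,X^{1/2})$, so $D$ is convex. The estimate behind (1.2) is

$$D(b_{k+1})\le\ln\frac{\operatorname{vol}E^*}{\operatorname{vol}E_k}\le\tfrac12D(b_k)+\tfrac12\delta. \tag{2.3}$$

It is established in [4, proof of Theorem 1], and it also follows from Lemma 3.1 below.

## 3. The first $n$ iterations

In this section we choose coordinates in which $E^*=E(a^*,I)$, and we scale the inequalities so that $\|\nabla\ell_i\|=1$. Then $\ell_i(a^*)\ge1$. Let $\pi_j(X)$ be the product of the $j$ largest eigenvalues of $X$, with $\pi_0(X)=1$.

Fix $b\in\operatorname{int}Q$ and a positive semidefinite $X$ with $E(b,X)\subseteq Q$. Put $d=\min_i\ell_i(b)$. The geometric-mean argument of [4] shows that $(X^{1/2},a^*)$ is feasible for P($b$). We first observe that the small eigenvalues of $X^{1/2}$ can be raised without lowering the others.

**Lemma 3.1.** *Let $Y$ be obtained from $X^{1/2}$ by raising every eigenvalue below $d/2$ to $d/2$. Then $(Y,a^*)$ is feasible for P($b$).*

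**Proof.** Write $\nabla\ell_i=c'+c''$, where $c''$ lies in the span of the eigenvectors whose eigenvalues were raised and $c'$ is orthogonal to that span. Put $t=\|c'\|\le1$. Since $\|X^{1/2}c'\|\le X[\ell_i]^{1/2}\le\ell_i(b)$, we have

$$Y[\ell_i]=c'^TX^{1/2}c'+\tfrac12d(1-t^2)\le\ell_i(b)\bigl(t+\tfrac12(1-t^2)\bigr)\le\ell_i(b)\le\ell_i(a^*)\ell_i(b).\qquad\square$$

The next lemma bounds $j$ axes of the shadow in terms of only $j-1$ axes of $E(b,X)$. The remaining axes of $E(b,X)$ may be arbitrarily short.

**Lemma 3.2.** *Let $E(z,S)$ be the shadow of a $\delta$-solution $(A,a)$ of P($b$). Then*

$$\pi_j(S)\ge e^{-2\delta}\,4^{-(n-j+3)}\,\pi_{j-1}(X)^{1/2},\qquad j=1,\dots,n. \tag{3.1}$$

**Proof.** Let $\alpha_i$, $y_i$ and $s_i$ be the eigenvalues of $A$, $Y$ and $S$, each in decreasing order, and put $p_i=y_i/\alpha_i$.

The midpoint of $(A,a)$ and $(Y,a^*)$ is feasible, so $\det\frac12(A+Y)\le e^\delta\det A$. Fiedler's inequality [3] for positive semidefinite matrices states that $\det(A+Y)\ge\prod_i(\alpha_i+y_i)$ with this ordering of the eigenvalues. Thus

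$$\prod_{i=1}^n\tfrac12(1+p_i)\le e^\delta .$$

Bound the $i$th factor from below by $\sqrt{p_i}$ for $i<j$, by $\frac12$ for $j\le i<n$, and by $\frac12p_n$ for $i=n$. Squaring gives

$$p_1\cdots p_{j-1}\,p_n^2\le e^{2\delta}4^{n-j+1}. \tag{3.2}$$

Now take a constraint $\ell$ with $\ell(b)=d$. It satisfies $\alpha_n\le A[\ell]\le\ell(a)d$. By the Cauchy–Schwarz inequality,

$$\frac{\det S}{\det A}=1+\xi^TA^{-1}\xi\ge1+\frac{(\ell(a)-d)^2}{4A[\ell]}\ge\frac{(\ell(a)+d)^2}{4\ell(a)d}\ge\frac{\ell(a)}{4d}\ge\frac{\alpha_n}{4d^2}.$$

Since $d\le2y_n=2p_n\alpha_n$, it follows that

$$\det S\ge\frac{\alpha_1\cdots\alpha_{n-1}}{16p_n^2}. \tag{3.3}$$

The matrix $S-A$ is positive semidefinite of rank at most one, so $s_{i+1}\le\alpha_i$ by interlacing. Dividing (3.3) by $s_{j+1}\cdots s_n$, we obtain

$$\pi_j(S)\ge\frac{\alpha_1\cdots\alpha_{j-1}}{16p_n^2}=\frac{\pi_{j-1}(Y)}{16\,p_1\cdots p_{j-1}p_n^2}.$$

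Finally, use (3.2) and $\pi_{j-1}(Y)\ge\pi_{j-1}(X)^{1/2}$. $\square$

The loss in (3.1) is large when $j$ is small, but its logarithm is halved at each later iteration. The accumulated loss is therefore independent of $n$.

**Theorem 1.** *For every polytope $Q$, every $b_0\in\operatorname{int}Q$ and every $\delta\ge0$, the shadow found in the $n$th iteration of ElliP satisfies*

$$\operatorname{vol}E(b_n,S_{n-1})\ge\frac{e^{-2\delta}}{256}\operatorname{vol}E^*. \tag{3.4}$$

*If $0<\varepsilon\le1$ and $\delta=\varepsilon/3$, the output after $n+\lceil\log(12/\varepsilon)\rceil$ iterations is $\gamma$-maximal.*

**Proof.** Put $X_0=0$ and $X_j=S_{j-1}$ for $j\ge1$, so that $E(b_j,X_j)\subseteq Q$. Let $L_j=-\ln\pi_j(X_j)$. Then $L_0=0$, and Lemma 3.2 gives

$$L_j\le\tfrac12L_{j-1}+(n-j+3)\ln4+2\delta,\qquad j=1,\dots,n.$$

Consequently,

$$L_n\le\sum_{t\ge0}2^{-t}\bigl((t+3)\ln4+2\delta\bigr)=8\ln4+4\delta .$$

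The ratio of the two volumes in (3.4) is $e^{-L_n/2}$, which proves the first assertion.

In particular, $D(b_n)\le\ln256+2\delta$. For $t\ge1$, (2.3) yields

$$\ln\frac{\operatorname{vol}E^*}{\operatorname{vol}E_{n+t-1}}\le2^{-t}D(b_n)+(1-2^{-t})\delta\le2^{-t}\ln256+\tfrac32\delta .$$

This is at most $\varepsilon$ when $\delta=\varepsilon/3$ and $2^t\ge12/\varepsilon$. $\square$

In the method of inscribed ellipsoids, one cuts the current polytope through the center of a $0.99$-maximal ellipsoid and must find such an ellipsoid for the remaining part. The cut spoils only one axis, so a single application of Lemma 3.2 is enough.

**Corollary.** *Let $n\ge2$ and $\gamma=0.99$. Suppose that the unit ball about the origin is $\gamma$-maximal for $Q$, and let $Q'=Q\cap\{x_1\ge0\}$. Started at $b_0=n^{-1/2}e_1$ with $\delta=\varepsilon/3$, ElliP finds a $\gamma$-maximal ellipsoid for $Q'$ in ten iterations.*

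**Proof.** The flat ellipsoid $E(b_0,X)$ with $X=(1-1/n)(I-e_1e_1^T)$ lies in $Q'$. Let $E(z,B^2)$ be maximal for $Q'$, with semiaxes $\beta_1\ge\dots\ge\beta_n$. Since $E(\frac12z,\frac14(I+B)^2)\subseteq Q$, we have

$$\tfrac12(\beta_1\cdots\beta_{n-1})^{1/2}\le\prod_i\tfrac12(1+\beta_i)\le1/\gamma .$$

The principal minor of $B^2$ on the indices $2,\dots,n$ is therefore at most $16/\gamma^4$. The same minor of $X$ is at least $1/e$. By interlacing, $\pi_{n-1}(B^{-1}XB^{-1})$ is at least the quotient of the second minor by the first, and hence at least $\gamma^4/(16e)$.

Apply Lemma 3.2 to $Q'$, in the coordinates $B^{-1}x$, with $j=n$. It gives

$$D(b_1)\le\ln16+\tfrac14+\varepsilon+\delta<3.04 .$$

Since $3.04\cdot2^{-9}+\delta<\varepsilon$, nine more iterations suffice by (2.3). $\square$

## 4. The rate of convergence

In this section and the next, $n\ge2$, the subproblems are solved exactly, and

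$$\theta=\frac{n-1}{2n},\qquad \nu=\frac{n+1}{n-1}=\frac1\theta-1 .$$

We show that the factor $\frac12$ in (2.3) improves to nearly $\theta^2$ once $D$ is small. The estimates must be uniform in $n$ and $Q$, and we cannot assume that $D$ is differentiable.

Let $(A,a)$ solve P($b$). Choose coordinates with $z=0$ and $A=I$. Then $b=\xi$, $a=-\xi$, and $Q$ contains the unit ball. Scale the constraints to the form $\ell_i(x)=1-c_i^Tx$. The optimality conditions give multipliers $w_i\ge0$ with $\sum w_ic_ic_i^T=I$ and $\sum w_i(1-c_i^T\xi)c_i=0$. Keeping only the indices with $w_i>0$, we have

$$\sum w_ic_ic_i^T=I,\quad \sum w_ic_i=\xi,\quad \|c_i\|^2=1-(c_i^T\xi)^2,\quad \sum w_i=n+\|\xi\|^2. \tag{4.1}$$

For $y\in\mathbb R^n$ put

$$f_i=c_i^Ty,\qquad T=\sum w_if_ic_ic_i^T .$$

In the case $\xi=0$ this matrix occurs in the work of Sun [7, Lemma 7], who proves $\operatorname{tr}T^2\le\|y\|^2$ in our normalization. We need to gain a further factor of about $1-1/n$.

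**Lemma 4.1.** *If $\|\xi\|<1$, then*

$$\operatorname{tr}T^2\le\left(1-\frac{(1-\|\xi\|)^2}{n+\|\xi\|^2}\right)\|y\|^2 .$$

**Proof.** We may assume $y\ne0$. For $q=0,1,2$ let

$$G_q=\sum_{i,j}w_iw_j(c_i^Tc_j)^q(f_i-f_j)^2 .$$

By (4.1), $\sum w_if_i^2=\|y\|^2$ and $\sum w_if_ic_i=y$. Expanding the squares gives

$$\begin{aligned}
G_0&\le2(n+\|\xi\|^2)\|y\|^2,\\
G_1&=2\sum w_if_i^2\,c_i^T\xi-2\|y\|^2\le-2(1-\|\xi\|)\|y\|^2,\\
G_2&=2\sum w_if_i^2\|c_i\|^2-2\operatorname{tr}T^2\le2\|y\|^2-2\operatorname{tr}T^2 .
\end{aligned}$$

The assertion follows from the Cauchy–Schwarz inequality $G_1^2\le G_0G_2$. $\square$

Let $g(x)=\max\{\ln\det X\mid E(x,X)\subseteq Q\}$. This function is concave, and $2D=\max g-g$.

**Lemma 4.2.** *If $\|\xi\|,\|x\|\le r\le\frac18$, then*

$$g(x)\le\|\xi\|^2-2\xi^Tx-\nu\|x\|^2+O(r^3). \tag{4.2}$$

**Proof.** Take $y=x/\theta$, so that $\|y\|\le4r\le\frac12$. All the $f_i$, and hence all eigenvalues of $T$, are at most $\|y\|$ in absolute value. If $E(x,X)\subseteq Q$ with $X$ positive definite, then

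$$\begin{aligned}
\ln\det X+\ln\det(I+T)&\le\operatorname{tr}\bigl((I+T)X\bigr)-n\\
&\le\sum w_i(1+f_i)(1-c_i^Tx)^2-n\\
&=\|\xi\|^2+\xi^Ty-2\xi^Tx-2x^Ty+\|x\|^2+O(r^3).
\end{aligned}$$

The omitted term is $\sum w_if_i(c_i^Tx)^2$, whose absolute value is at most $\|y\|\|x\|^2$. In the same way, (4.1) gives $\operatorname{tr}T=\xi^Ty+O(r^3)$.

Since $\ln(1+t)\ge t-\frac12t^2-|t|^3$ for $|t|\le\frac12$, Lemma 4.1 implies

$$\ln\det(I+T)\ge\xi^Ty-\theta\|y\|^2-O(r^3).$$

Subtract this from the preceding estimate, and note that $\|x\|^2-2x^Ty+\theta\|y\|^2=-\nu\|x\|^2$. $\square$

**Theorem 2.** *There is an absolute constant $C$ such that exact ElliP satisfies*

$$D(b_{n+k})\le C\theta^{2k},\qquad k\ge0,$$

*for every polytope of dimension $n\ge2$ and every interior starting point.*

**Proof.** Consider one iteration in the coordinates above. It moves $b=\xi$ to $b_+=0$. Put $s=\|\xi\|$. The shadow lies in $Q$, so (2.3) gives

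$$\ln(1+s^2)\le g(0)\le\max g\le D(b). \tag{4.3}$$

Suppose that $D(b)$ is below a sufficiently small absolute constant. Then $s=O(D(b)^{1/2})$. If $s=0$, then $b_+=b$, and (2.3) forces $D(b)=0$. So let $s>0$.

On the sphere $\|x\|=3s$, Lemma 4.2 gives $g(x)\le-2s^2+O(s^3)<g(0)$. By concavity, $g$ attains its maximum inside this sphere. Now maximize the right side of (4.2), and also apply (4.2) at $x=\xi$. Together with the first inequality of (4.3), this yields

$$U:=\max g-g(0)\le s^2/\nu+O(s^3),\qquad V:=g(0)-g(\xi)\ge(2+\nu)s^2-O(s^3).$$

We have $D(b_+)/D(b)=U/(U+V)$, $1<\nu\le3$, and $\nu^{-1}/(\nu^{-1}+2+\nu)=\theta^2$. Therefore

$$D(b_+)\le\theta^2\bigl(1+O(D(b)^{1/2})\bigr)D(b). \tag{4.4}$$

By Theorem 1 and (2.3), $D(b_{n+k})\le2^{-k}\ln256$. Thus (4.4) applies from some absolute $k=k_0$ on, and the product of the factors $1+O(2^{-k/2})$ is bounded. Since $\theta\ge\frac14$, the first $k_0$ steps are absorbed into $C$. $\square$

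## 5. A worst-case polytope

### 5.1. Paraboloids for a simplex

**Lemma 5.1.** *Let $\Delta$ be a simplex with barycentric coordinates $\lambda_0,\dots,\lambda_n$, and let $\beta_i=\lambda_i(b)>0$. The solution of P($b$) for $\Delta$ is given by*

$$\lambda_i(a)=\frac{1-\beta_i}{n},\qquad A\Bigl[\sum u_i\lambda_i\Bigr]=\frac1n\Bigl(\sum\beta_iu_i^2-\bigl(\sum\beta_iu_i\bigr)^2\Bigr). \tag{5.1}$$

*Moreover, $\det A=C_\Delta\prod_i\beta_i$, where $C_\Delta$ depends only on $\Delta$.*

**Proof.** Let $M=n\sum\beta_i^{-1}\nabla\lambda_i\nabla\lambda_i^T$ and $A=M^{-1}$. For $\ell=\sum u_i\lambda_i$,

$$A[\ell]=\max\left\{\frac{\bigl(\sum(u_i-\ell(b))v_i\bigr)^2}{n\sum v_i^2/\beta_i}\ \middle|\ \sum v_i=0,\ v\ne0\right\}=\frac1n\sum\beta_i(u_i-\ell(b))^2 .$$

This is the formula in (5.1). In particular, $A[\lambda_i]=\lambda_i(a)\beta_i$, so $(A,a)$ is feasible.

Every feasible $(A',a')$ satisfies $\operatorname{tr}(MA')\le n\sum\lambda_i(a')=n$, whence $\det A'\le\det A$. Finally, any $n$ of the vectors $\nabla\lambda_i$ have the same determinant up to sign. The Cauchy–Binet formula and $\sum\beta_i=1$ show that $\det M$ is proportional to $1/\prod\beta_i$. $\square$

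On a simplex, ElliP therefore acts on each barycentric coordinate by

$$\beta\mapsto\theta\beta+\frac1{2n}. \tag{5.2}$$

One step takes any point well inside the simplex. To delay the algorithm, we intersect $n$ simplices, each of which is well suited to only one of the first $n$ iterations.

### 5.2. The construction

Fix $0<\eta\le1/(8n^4)$, and define

$$\eta_{n-1}=\eta,\qquad \eta_t=\tfrac12\eta_{t+1}^2\quad(0\le t<n-1).$$

Then $\sum_t\eta_t\le2\eta$. With the convention $x_0\equiv0$, put

$$h(x)=1-\sum_{i=1}^nx_i,\qquad \ell_{t,i}(x)=x_i-x_t+\eta_t\quad(0\le t<i\le n).$$

Let $Q_\eta$ be the polytope on which these $\frac12n(n+1)+1$ functions are nonnegative.

For $0\le j\le n-1$, let $\Delta_j\supseteq Q_\eta$ be defined by the $n+1$ functions

$$h,\qquad \ell_{t,t+1}\ \ (t<j),\qquad \ell_{j,i}\ \ (i>j). \tag{5.3}$$

The last $n$ of them have independent gradients, and

$$h+\sum_{t<j}(n-t)\ell_{t,t+1}+\sum_{i>j}\ell_{j,i}=H_j:=1+\sum_{t\le j}(n-t)\eta_t\in[1,2].$$

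Hence $\Delta_j$ is a simplex, and its barycentric coordinates are the terms on the left divided by $H_j$. Each function in (5.3) is a barycentric coordinate multiplied by a number in $[H_j/n,H_j]$.

**Theorem 3.** *For $n\ge2$, exact ElliP on $Q_\eta$, started at $b_0=0$, satisfies*

$$D(b_{n-1})\ge\ln\frac1{e(n+1)\eta},\qquad D(b_{n-1+k})\ge\tfrac13\theta^{2k}\quad(k\ge0).$$

**Proof.** Define a sequence by $b_0=0$ and by applying to $b_k$ one step of ElliP for the simplex $\Delta_j$, where $j=\min\{k,n-1\}$. We claim that:

(a) $h(b_k)>0$, and $\ell_{t,t+1}(b_k)\ge1/(2n^2)$ for $t<\min\{k,n\}$;

(b) for $k\le n$, the coordinates $x_k,\dots,x_n$ of $b_k$ are equal.

Both statements hold for $k=0$. If they hold for $k$, then $b_k\in\operatorname{int}\Delta_j$, so the next step is defined. By (5.2), all barycentric coordinates of $b_{k+1}$ in $\Delta_j$ are at least $1/(2n)$, which gives (a). If $k\le n-1$, the coordinates $\ell_{k,i}/H_k$, $i>k$, are equal at $b_k$. By (5.1) they are then equal at $a_k$ and at $b_{k+1}$, which gives (b).

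We next show that the shadow of every step lies in $Q_\eta$. By (M), our sequence is then the sequence generated by ElliP on $Q_\eta$. The shadow lies in $\Delta_j$, so two kinds of inequalities $\ell_{t,i}\ge0$ remain.

*Case $t>j$.* Here $j=k$, and $\ell_{t,i}(a_k)=\ell_{t,i}(b_k)=\eta_t$. Up to an additive constant, $\ell_{t,i}$ is $H_k$ times the difference of two barycentric coordinates, both equal to $\eta_k/H_k$ at $b_k$. By (5.1),

$$A_k[\ell_{t,i}]=2H_k\eta_k/n\le2\eta_k\le\eta_t^2 .$$

By (2.1) and (2.2), the inequality holds on the shadow.

*Case $t<j$ and $i\ge t+2$.* Telescope $x_i-x_t$ along $t,t+1,\dots,\min\{i,j\}$, followed by $i$ if $i>j$. This expresses $\ell_{t,i}$ as a sum of at least two distinct functions from (5.3), one of them $\ell_{t,t+1}$, minus a constant not exceeding $2\eta$. On $\Delta_j$ we thus have

$$\ell_{t,i}\ge F-2\eta,\qquad F=u\lambda+u'\lambda',$$

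where $\lambda,\lambda'$ are distinct barycentric coordinates, $u\lambda=\ell_{t,t+1}$, and $u,u'\in[H_j/n,H_j]$. From (5.1) and (a),

$$F(a_k)F(b_k)-A_k[F]=\frac{uu'}{n}\bigl(\lambda(b_k)+\lambda'(b_k)\bigr)\ge\frac{H_j}{2n^4}.$$

Also $F(b_{k+1})\le H_j$. By (2.1) and (2.2), the minimum of $F$ on the shadow is at least

$$\frac{F(a_k)F(b_k)-A_k[F]}{2F(b_{k+1})}\ge\frac1{4n^4}\ge2\eta .$$

This settles the second case.

It remains to estimate $D$ for $Q_\eta$. For $k\ge n-1$, let $\beta_i$ be the barycentric coordinates of $b_k$ in $\Delta=\Delta_{n-1}$, and put $v_i=1-(n+1)\beta_i$. Then $\sum v_i=0$, and each step multiplies every $v_i$ by $\theta$.

Write $E^*=E(a^*,X^*)$. Every $E_k$ lies in $Q_\eta$, so

$$\det X^*\ge\lim_{k\to\infty}\det A_k=C_\Delta(n+1)^{-(n+1)}.$$

From (2.3) and Lemma 5.1,

$$D(b_k)\ge\ln\frac{\det X^*}{\det A_k}\ge\sum_i\bigl(-v_i-\ln(1-v_i)\bigr).$$

All terms of this sum are nonnegative. At $k=n-1$, the coordinate belonging to $\ell_{n-1,n}$ has $1-v\le(n+1)\eta\le\frac3{128}$. This gives the first assertion. The second follows from $-v-\ln(1-v)\ge\frac12v^2$ for $0\le v<1$. $\square$

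By (2.3), the output after $k$ iterations is $\gamma$-maximal if $D(b_{k-1})\le2\varepsilon$, and it is not $\gamma$-maximal if $D(b_k)>\varepsilon$. Theorems 2 and 3 therefore give the following.

**Corollary.** *For $n\ge2$ and $0<\varepsilon\le1$, the worst-case number of iterations of exact ElliP is given by (1.4).* $\square$

**Remark.** The polytope $Q_\eta$ lies between the balls of radii $\eta_0$ and $2$ about the origin. For $\eta=1/(8n^4)$ their ratio is $R=(16n^4)^{2^{n-1}}$, and the output after $n-1$ iterations is not even $0.1$-maximal. For this $R$ and $\gamma=0.1$, the bound (1.2) is $n+O(\log n)$. So its doubly logarithmic dependence on $R$ is nearly attained here, although by Theorem 1 the dependence stops for larger $R$.

## 6. A lower bound for deterministic reductions I→P

One might hope to save subproblems by choosing the points $b$ differently. Consider any deterministic method that is given $n$, $\gamma$ and $R$, together with the promise $B_1\subseteq Q\subseteq B_R$, where $B_r$ is the ball of radius $r$ about the origin.

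The method obtains further information only through *calls*, in each of which it submits a point $b\in\mathbb R^n$. If $b\in\operatorname{int}Q$, it receives the exact solution of P($b$). Otherwise it receives some nontrivial linear inequality that is valid on $Q$ and is not strictly satisfied at $b$. Its other computations are unrestricted. It must succeed for all admissible answers.

**Theorem 4.** *For every $n$ and every $\gamma\in(0,1)$ there is an $R$ for which no such method can guarantee a $\gamma$-maximal ellipsoid with fewer than $n$ calls.*

**Proof.** We construct a resisting oracle in the manner of Nemirovsky and Yudin [6]. We may assume that the method makes exactly $n-1$ calls. We rescale at the end.

A *$(k,r,\eta)$-position* consists of:

- a polytope $Q$ of diameter at most $1$ that contains a ball of radius $r$;
- a nonempty compact set $Z\subseteq Q$ such that all answers given so far are correct for every full-dimensional polytope between $Z$ and $Q$;
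- affine functions $p_1,\dots,p_k$ with orthonormal gradients, nonnegative on $Q$, whose sum $p$ is at most $\eta$ on $Z$.

Put $r'=r/(2\sqrt n)$. If $2\eta\le\tau\le1$, then

$$Q_\tau=Q\cap\{p\le\tau\}$$

contains $Z$ and a ball of radius $r'\tau$. To see this, contract $Q$ towards a point of $Z$ with ratio $\tau/(2\sqrt n)$.

We prove by induction on $k\ge1$ that for each $r\in(0,1)$ there is an $\eta_k(r)>0$ with the following property. From any $(k,r,\eta_k(r))$-position, a method with $k-1$ calls left can be made to fail on some polytope between $Z$ and $Q$.

Let $k=1$. Choose $0<\tau<\gamma r^n$ and $\eta_1(r)=\tau/2$, and let $E$ be the output. If $E\not\subseteq Q_\tau$, the method fails on $Q_\tau$. Otherwise $E$ has width at most $\tau$ and diameter at most $1$. Then $\operatorname{vol}E\le\mu_n\tau<\gamma\mu_nr^n$, and the method fails on $Q$.

Let $k\ge2$. Choose $\tau\in(0,1]$ with $4n\sqrt\tau\le\eta_{k-1}(r')$, and set

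$$\eta=\eta_k(r)=\min\{\tau/2,\ \eta_{k-1}(r'\tau)\}.$$

Suppose that the method submits $b$. If $b\notin\operatorname{int}Q_\tau$, answer with a suitable defining inequality of $Q_\tau$. Replace $Q$ by $Q_\tau$ and discard $p_k$. This gives a $(k-1,r'\tau,\eta)$-position, to which the induction hypothesis applies.

If $b\in\operatorname{int}Q_\tau$, answer with the solution $(A,a)$ of P($b$) for $Q$, and add its shadow to $Z$. By (M), this answer is correct for every polytope between the enlarged $Z$ and $Q$. Since $p_i(a)\le p_i(b)+1\le2$, (2.2) gives

$$\sum_iA[p_i]\le\sum_ip_i(a)p_i(b)\le2\tau .$$

In the span of the $\nabla p_i$, choose a $(k-1)$-dimensional subspace $W$ orthogonal to $a-b$. Let $u\in W$ be a unit vector. On the shadow we have

$$|u^T(x-b)|\le(u^TAu)^{1/2}\le\sqrt{2\tau}.$$

On the old set $Z$ we have

$$|u^T(x-b)|\le\sum_i|p_i(x)-p_i(b)|\le\eta+\tau .$$

So $|u^T(x-b)|\le2\sqrt\tau$ on all of the enlarged $Z$.

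Move the center of the ball of radius $r$ by $r/2$ in a suitable direction of $W$. We obtain a ball of radius $r/2$ in $Q$, with center $y$, such that the projection of $y-b$ on $W$ has length at least $r/2$. Choose an orthonormal basis $u_1,\dots,u_{k-1}$ of $W$ in which this projection has equal positive coordinates. Then $u_i^T(y-b)\ge r'$ for all $i$. Define

$$p_i'(x)=u_i^T(x-b)+2\sqrt\tau,\qquad Q'=Q\cap\{p'_1\ge0,\dots,p'_{k-1}\ge0\}.$$

The polytope $Q'$ contains the enlarged $Z$ and the ball of radius $r'$ about $y$. Also $\sum p_i'\le4n\sqrt\tau$ on $Z$. We have reached a $(k-1,r',\eta_{k-1}(r'))$-position, which completes the induction.

To start, take the cube $Q=[0,n^{-1/2}]^n$, with $r=1/(2\sqrt n)$ and $p_i=x_i$. Let $Z\subseteq Q$ be a ball so close to the vertex $0$ that $p\le\eta_n(r)$ on it. A translation and a dilatation turn $Z$ into $B_1$ and place the cube in some $B_R$, with $R$ depending only on $n$ and $\gamma$. $\square$

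Combining Theorems 1 and 4, we can answer the question of Section 1.

**Corollary.** *For $0<\gamma\le1/256$, the least number of calls with which a deterministic method can guarantee a $\gamma$-maximal ellipsoid for every $R$ is exactly $n$. It is attained by running exact ElliP and returning the $n$th shadow.* $\square$

## 7. Concluding remarks and questions

(1) We have not tried to optimize the constant $1/256$. By Theorem 3, the best constant for the $n$th shadow is at most $\exp(-\theta^2/3)$ when $n\ge2$. What is its value, and does it converge as $n\to\infty$?

(2) Theorem 4 shows that the first term of (1.4) is needed by every deterministic method, whereas the second has been shown necessary only for ElliP. Is there a method that uses $n+o(\ln(1/\varepsilon))$ calls, uniformly over all polytopes? Can randomization reduce the first term?

(3) The polytope of Section 5 is defined by about $\frac12n^2$ inequalities. How many iterations can ElliP spend arbitrarily close to the boundary when $m=O(n)$?
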